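# The oracle property under unbounded heteroscedasticity: a sharp leverage condition for bridge estimators and the adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when weighted bridge estimators and the weighted adaptive Lasso can match the generalized least squares oracle. The design is arbitrary, the variance function need not be smooth, identifiable or bounded in either direction, and only second moments of the errors are used. For variance models of finite pseudo-dimension, and for some nonparametric ones, we construct weights which give the oracle property if the largest leverage of the generalized least squares fit is $o(1/\log n)$. For errors with a bounded density the order $o(1/\log\log n)$ suffices. Both conditions are sharp: under any weaker bound on the leverage there are models in which the oracle is consistent and no estimator is.

Keywords and Phrases: adaptive Lasso, bridge estimators, heteroscedasticity, generalized least squares, leverage, pseudo-dimension, oracle property.

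## 1 Introduction

A penalized least squares fit of the sparse linear model

$$Y_i=x_i^T\beta_0+\sigma_i\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

finds the relevant covariates and estimates their coefficients at the same time. Familiar instances are bridge regression (Frank and Friedman (1993), Knight and Fu (2000)), the Lasso (Tibshirani (1996)) and the adaptive Lasso (Zou (2006)). Their usual benchmark is the oracle property of Fan and Li (2001). If the $\sigma_i$ differ, the natural oracle is the generalized least squares (GLS) estimator which knows the relevant covariates and all variances. Wagener and Dette (2011, Theorem 4.4) matched this oracle by inserting a preliminary estimate into a known variance function $\sigma(x,\beta)$. They require that this function is bounded away from zero and has bounded second derivatives, and that the GLS information divided by $n$ converges.

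Wagener and Dette (2013) went on to a growing number of covariates. Kolar and Sharpnack (2012) and Sharpnack and Kolar (2014) treated sparse log-linear variances, the latter with normal errors and standard deviations of order $n^{o(1)}$. For unpenalized estimators, equivalence to GLS goes back to Carroll and Ruppert (1982), Carroll (1982) and Robinson (1987), and Arai et al. (2024) proved it for monotone variance functions. These results concern regular designs and moderate variance ratios, and Robinson's theorem needs no variance model at all in that setting.

Weighting matters most when the variance ratios are extreme, and there the results known to us give only rates. Baby et al. (2023) attain the known-variance rate up to logarithmic factors for $\sigma_i=|x_i^T\vartheta|$ and Gaussian covariates. Without a variance model even this rate is out of reach (Compton and Valiant (2024), Compton and Schramm (2026)).

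Our aim is to find the exact range of the oracle property for a fixed number of covariates. Let $h_n$ be the largest leverage of the GLS fit. The condition $h_n\to0$ characterizes asymptotic normality of GLS for non-normal errors (Huber (1973)), and one might expect that it also allows estimation of the weights in any model of finite dimension. This is false, but only narrowly. For errors with a bounded density the correct condition is

$$h_n\log\log n\to0, \tag{1.2}$$

and for general errors it is $h_n\log n\to0$. No smoothness of the variance function, no bounds on it and no convergence of the design are needed. To our knowledge both the sufficiency and the necessity are new.

Several tools are borrowed. Choosing weights through the sandwich estimator of White (1980) appears in Chaudhuri (2019) and Young and Shah (2024). Our pairwise comparison adapts the device of Goldenshluger and Lepski (2011). Counting large residuals is in the spirit of the small-ball method of Mendelson (2015), and the second moment method for a random path in a tree was used by Arias-Castro et al. (2008).

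Section 2 fixes the notation and Section 3 constructs the weights. Section 4 contains the oracle property and the matching lower bounds. Examples follow in Section 5, and the proofs are collected in an appendix.

## 2 Preliminaries

In model (1.1) the errors are independent with mean 0 and variance 1, all $\sigma_i$ are positive, and the non-random vectors $x_i$ span $\mathbb R^p$. The dimension $p$ and the parameter $\beta_0$ are fixed. The design, the variances and the error distributions may change with $n$. We split vectors as $\beta=(\beta(1)^T,\beta(2)^T)^T$ with $\beta(1)\in\mathbb R^k$, and label the covariates so that exactly the first $k\ge1$ components of $\beta_0$ are non-zero.

For weights $w\in(0,\infty)^n$ put

$$D(w)=\sum_i w_ix_ix_i^T,\qquad \widehat\beta(w)=D(w)^{-1}\sum_i w_ix_iY_i,$$

$$h(w)=\max_i w_ix_i^TD(w)^{-1}x_i,\qquad B(w)=\sum_i w_i^2\big(Y_i-x_i^T\widehat\beta(w)\big)^2x_ix_i^T .$$

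The ideal weights are $w_i^0=\sigma_i^{-2}$. The matrix $D_n=D(w^0)$ has smallest eigenvalue $\mu_n$, largest eigenvalue $\Lambda_n$ and upper left $k\times k$ block $D_{n,11}$. The oracle is $\widehat\beta_{gls}=D_{n,11}^{-1}\sum_i w^0_ix_i(1)Y_i$.

Given data-dependent weights $\widehat w$, let $\widehat\beta_{wlse}$ be any global minimizer of

$$L(\beta)=\sum_i\widehat w_i(Y_i-x_i^T\beta)^2+\lambda_nP(\beta). \tag{2.1}$$

Bridge estimators use $P(\beta)=\sum_j|\beta_j|^q$, where we allow $q=0$ with $0^0=0$, and the Lasso is the case $q=1$. The adaptive Lasso uses $P(\beta)=\sum_j|\beta_j||\tilde\beta_j|^{-\gamma}$ with $\gamma>0$ and a preliminary estimate $\tilde\beta$, and it sets $\beta_j=0$ if $\tilde\beta_j=0$.

We say that $\widehat\beta$ has the *oracle property* if $\{j:\widehat\beta_j\ne0\}=\{1,\dots,k\}$ with probability tending to one and

$$D_{n,11}^{1/2}\big(\widehat\beta(1)-\widehat\beta_{gls}\big)\xrightarrow{P}0,\qquad D_{n,11}^{1/2}\big(\widehat\beta(1)-\beta_0(1)\big)\xrightarrow{\mathcal D}\mathcal N(0,I_k). \tag{2.2}$$

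A *variance model* is a known set $\mathcal W_n\subset(0,\infty)^n$ of candidate weights. Its *dimension* is the pseudo-dimension of the cone it generates. This is the largest Vapnik–Chervonenkis (VC) dimension, over $c\in(0,\infty)^n$, of the system of sets

$$\{i:sw_i>c_i\},\qquad w\in\mathcal W_n,\ s>0 .$$

Let $\kappa_n\in[1,\infty]$ be any number with

$$w_i/w_i'\le\kappa_n\quad\text{for all } i \text{ and all } w,w'\in\mathcal W_n, \tag{2.3}$$

and put $N_n=\max\{16,\min(n,\kappa_n)\}$. One may always take $\kappa_n=\infty$, so that $N_n=n$ for large $n$. We write $w\wedge w'$ for the componentwise minimum and $\preceq$ for the Loewner order.

## 3 Selection of the weights

Let $Q(s)=\sup_{n,i,y}P(|\varepsilon_i-y|\le s)$. We distinguish whether or not the errors are assumed to satisfy

$$Q(s)\le C_0s^\alpha\quad\text{for all } s>0 \tag{3.1}$$

with constants $C_0,\alpha>0$, as they do when their densities are uniformly bounded. Put

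$$\ell_n=\log\log N_n\ \text{ under (3.1)},\qquad \ell_n=\log N_n\ \text{ otherwise}.$$

We work under three assumptions.

(i) $\tau(K)=\sup_{n,i}\mathrm E[\varepsilon_i^2\,1\{|\varepsilon_i|>K\}]\to0$ as $K\to\infty$.

(ii) We have $w^0\in\mathcal W_n$, and there are constants $A$ and $0\le\nu<2$ with the following property. For all $n$ and $\delta\in(0,1]$, some model $\mathcal W_{n,\delta}$ of dimension at most $A\delta^{-\nu}$ contains, for every $w\in\mathcal W_n$, a vector $w'$ with $\max_i|\log(w_i/w_i')|\le\delta$.

(iii) $h(w^0)\le\bar h_n$ for a known sequence with $\bar h_n\ell_n\to0$.

Assumption (i) holds for errors with one fixed distribution. Assumption (ii) holds for every model of bounded dimension and for the larger models of Section 5. Assumption (iii) is the leverage condition.

The weights are chosen in three steps, with a tolerance $\eta_n>0$.

1. Call $w\in\mathcal W_n$ *admissible* if $h(w)\le\bar h_n$ and $B(w)\preceq(1+\eta_n)D(w)$.
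2. Let $\mathcal F$ consist of the admissible $w$ such that $D(w')\preceq(1+2\eta_n)D(w)$ for all admissible $w'$.
3. Choose $\widehat w\in\mathcal F$ with $\Delta(\widehat w)\le\inf_{\mathcal F}\Delta+\eta_n$, where
$$\Delta(w)=\sup_{w'\in\mathcal F}\big\|D(w)^{1/2}\big(\widehat\beta(w)-\widehat\beta(w\wedge w')\big)\big\| .$$

If $\mathcal F$ is empty, $\widehat w$ is arbitrary.

The first step removes candidates whose claimed covariance $D(w)^{-1}$ is contradicted by the sandwich estimator. The second keeps those which claim the most information. These may still weight a few observations far too heavily. The third step controls this, because one of its comparisons is with $w\wedge w^0$, which overweights nothing.

**Theorem 3.1** *Assume (i)–(iii) and*

$$\eta_n\to0,\qquad \bar h_n\ell_n+\bar h_n^{1/10}+\tau(\bar h_n^{-1/10})=o(\eta_n). \tag{3.2}$$

*Then the selected weights satisfy*

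$$D_n^{-1/2}D(\widehat w)D_n^{-1/2}\xrightarrow{P}I_p,\qquad D_n^{1/2}\big(\widehat\beta(\widehat w)-\widehat\beta(w^0)\big)\xrightarrow{P}0. \tag{3.3}$$

**Remark 3.2** Every $\eta_n$ which decreases slowly enough satisfies (3.2). If $\mathrm E[\varepsilon_i^2\log(1+|\varepsilon_i|)]$ is bounded, one can take $\eta_n=|\log(\bar h_n\ell_n)|^{-1/2}$.

Theorem 3.1 does not require that individual variances can be estimated. If they can, no selection is needed, by a standard equicontinuity argument (compare Andrews (1994)).

**Lemma 3.3** *Assume (i), (ii) and $h(w^0)\to0$. Then (3.3) holds for all random weights with $P(\widehat w\in\mathcal W_n)\to1$ and $\max_i|\widehat w_i\sigma_i^2-1|\xrightarrow{P}0$.*

## 4 Weighted penalized least squares estimators

### 4.1 Consistent model selection

The following theorem is the main result.

**Theorem 4.1** *Let $\mu_n\to\infty$, and let the assumptions and the weights be those of Theorem 3.1 or those of Lemma 3.3.*

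*(1) If $D_n/\mu_n\to D$, $\lambda_n/\mu_n\to0$ and $\lambda_n/\sqrt{\mu_n}\to\infty$, the weighted Lasso satisfies $(\mu_n/\lambda_n)(\widehat\beta_{wlse}-\beta_0)\xrightarrow{P}\operatorname{argmin}V$, where*

$$V(u)=u^TDu+\sum_{j\le k}u_j\operatorname{sgn}(\beta_{0,j})+\sum_{j>k}|u_j| .$$

*(2) If $0\le q<1$, $\lambda_n/\sqrt{\mu_n}\to0$ and $\lambda_n/\Lambda_n^{q/2}\to\infty$, the weighted bridge estimator has the oracle property.*

*(3) If $a_n(\tilde\beta-\beta_0)=O_p(1)$ with $a_n\to\infty$, $\lambda_n/\sqrt{\mu_n}\to0$ and $\lambda_na_n^\gamma/\sqrt{\Lambda_n}\to\infty$, the weighted adaptive Lasso has the oracle property.*

**Remark 4.2**

(1) In part (3) one can use $\tilde\beta=\widehat\beta(\widehat w)$ and $a_n=\sqrt{\mu_n}$. If $\Lambda_n$ is bounded by a power of $\mu_n$, a suitable $\lambda_n$ then exists for small $q$ and for large $\gamma$. For $q=0$ it always exists.

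(2) Theorem 4.4 of Wagener and Dette (2011) is a special case, for errors satisfying (i), which supplies the Lindeberg condition used in their proof. Their assumptions give $h(w^0)\to0$ and $\mu_n\asymp\Lambda_n\asymp n$, so the tuning conditions coincide. Near $\beta_0$ they also give $0\le\sigma(x,\beta\pm tu)\le\sigma(x,\beta)\pm t\,\partial_u\sigma(x,\beta)+Ct^2$ for unit vectors $u$ and a fixed small $t$. As $\sigma$ is bounded below, $\log\sigma(x,\cdot)$ is Lipschitz there, uniformly in $x$. By Section 5.1(b), Lemma 3.3 applies to their weights for any consistent preliminary estimate.

### 4.2 Necessity of the leverage condition

Neither form of assumption (iii) can be weakened, whatever estimator is used.

**Theorem 4.3** *Let $p=k=1$, let $\bar h_n\ge1/n$ tend to zero, and let $\kappa_n\in[1,\infty]$. Consider either of two cases.*

*(1) $\limsup\bar h_n\log\log N_n>0$, and the errors are standard normal.*

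*(2) $\limsup\bar h_n\log N_n>0$, and the errors may have any distributions on $[-2,2]$ with mean 0 and variance 1.*

*Then there are designs and models $\mathcal W_n$ of bounded dimension which satisfy (2.3) and*

$$\sup_{w\in\mathcal W_n}h(w)\le\bar h_n,\qquad \inf_{w\in\mathcal W_n}D(w)\to\infty,$$

*and which have the following property. For every sequence of estimators and Lebesgue almost every $\beta_0\in[-1,1]$, one can choose $w^0\in\mathcal W_n$ for each $n$, and in case (2) the error distributions, so that the estimators are not consistent for $\beta_0$.*

**Remark 4.4** The oracle property implies consistency. Hence a leverage bound $\bar h_n$ permits the oracle property for all designs with $\mu_n\to\infty$ and all models of bounded dimension if and only if $\bar h_n\ell_n\to0$. For $\kappa_n=\infty$ and normal errors this is (1.2), and for bounded $\kappa_n$ it is Huber's condition. The statement concerns the worst case, and a particular model may be easier.

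## 5 Examples

### 5.1 Variance models

The following families satisfy the complexity bound in (ii) for every design. Parameters which give a zero variance at a design point are omitted.

(a) *Models given by a formula.* Let $\sigma(x,\vartheta)$ be built from finitely many arithmetic operations, exponentials, logarithms and case distinctions by inequalities, with $\vartheta$ in any subset of a Euclidean space. The sets $\{(x,c):s\,\sigma(x,\vartheta)^{-2}>c\}$ form a definable family in the real exponential field. This structure is o-minimal (Wilkie (1996)), and definable families in o-minimal structures have finite VC dimension (Laskowski (1992)). So the model has bounded dimension. This covers $\exp(x^T\vartheta)$, threshold models, unknown powers of $|x^T\beta|$, and the union of the four families simulated by Wagener and Dette (2011).

(b) *Lipschitz models.* A model with $F$ elements cuts out at most $(m+1)F$ subsets of $m$ indices, so its dimension is $O(1+\log F)$. If $\log\sigma(x,\cdot)$ is uniformly Lipschitz on a bounded parameter set, a grid therefore gives (ii) for any $\nu>0$.

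(c) *Unknown link functions.* Multiply a family from (a), of dimension $d$, by $\exp g(x^T\beta)$. Here $\beta$ is arbitrary and $g$ is any function of total variation at most $V_0$. Order the design points by $x_i^T\beta$ and interpolate the values of $g$ linearly. Take a grid of mesh $\delta/2$ through the first value, and replace each value by the grid point last visited. The rounded sequence makes at most $J=\lceil2V_0/\delta\rceil$ grid steps.

On $m$ indices there are at most $(m^2+1)^p$ orderings and $2^J\binom{m+J}{J}$ patterns of increments, and each combination yields at most $(m+1)^d$ sets. The product is less than $2^m$ once $m$ exceeds a constant multiple of $J$. Thus (ii) holds with $\nu=1$. Wagener and Dette (2011) studied unknown links only numerically.

### 5.2 A variance proportional to the mean

Let $t_i=i/n$, $x_i=(1,1+t_i)^T$, $\beta_0=(-1,1)^T$ and $\sigma^2(x,\beta)=|x^T\beta|$, with normal errors. Then $\sigma_i^2=t_i$, and direct calculation gives

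$$\mu_n\asymp n,\qquad\Lambda_n\asymp n\log n,\qquad h(w^0)\asymp1/\log n .$$

This simple model already needs the iterated logarithm. Theorem 4.1 applies with $\bar h_n=(\log n)^{-1/2}$, and $\beta_{0,1}+\beta_{0,2}=0$ is estimated with the oracle's asymptotic variance $1/(n\log n)$.

Plug-in weights based on ordinary least squares fail here. They are proportional to $1/|t_i+c|$, where $\sqrt n\,c$ has a non-degenerate normal limit. So $c\in[c_n,2c_n]$, with $c_n=n^{-1/2}$, has positive limiting probability. Put

$$S(c)=\sum_i\frac1{t_i+c},\qquad U(c)=\sum_i\frac{\sqrt{t_i}\,\varepsilon_i}{t_i+c}.$$

On this interval $S(c)\sim\frac12n\log n$, whereas $S(0)\sim n\log n$. Also $U(c)=U(c_n)+O_p(\sqrt n)$ uniformly, since $\mathrm EU'(c)^2=O(n/c^2)$.

The normal equations give the estimate $(U(c)+O_p(\sqrt n))/(S(c)+O(n))$ of $\beta_{0,1}+\beta_{0,2}$, and GLS corresponds to $c=0$. On the above event, the standardized difference of the two estimates is $(2U(c_n)-U(0))/\sqrt{n\log n}+o_p(1)$. The leading term is normal with variance tending to 1. Hence the plug-in weights violate both parts of (3.3).

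## 6 Conclusions

With suitably selected weights, the oracle property of bridge estimators and the adaptive Lasso does not depend on smoothness or boundedness of the variance function. It is governed by the largest GLS leverage. The critical order is $1/\log\log n$ for errors with a bounded density and $1/\log n$ in general.

The number of covariates is fixed throughout, so the high-dimensional results cited above are not contained in ours. For a finite variance model the selection needs $O(|\mathcal W_n|^2)$ least squares fits. For an infinite one it is a non-convex problem, and we make no claim about its cost.

## 7 Appendix: Proofs

We take $n$ large, write $\bar h=\bar h_n$, $\eta=\eta_n$ and $R=\bar h^{-1/10}$, and let $C$ denote constants independent of $n$. Outer probability is meant where measurability is in doubt.

Put $z_i=D_n^{-1/2}x_i/\sigma_i$ and $h_i=\|z_i\|^2$. Then $\sum_iz_iz_i^T=I_p$, $\sum_ih_i=p$ and $\max_ih_i=h(w^0)$. To weights $w$ we attach the relative weights $v_i=w_i\sigma_i^2$, so that $w^0$ corresponds to the constant vector $1$. Define $r_i(b)=\varepsilon_i-z_i^Tb$ and

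$$M(v)=\sum_iv_iz_iz_i^T=D_n^{-1/2}D(w)D_n^{-1/2},\qquad b(v)=M(v)^{-1}\sum_iv_iz_i\varepsilon_i=D_n^{1/2}(\widehat\beta(w)-\beta_0).$$

Let $\mathcal V$ be the cone generated by the relative weights of $\mathcal W_n$.

We use three published facts.

* A system of VC dimension at most $d$ cuts out at most $(m+1)^d$ subsets of $m$ points (Sauer (1972)).
* A set $\mathcal G\subset[0,1]^n$ of pseudo-dimension at most $d$ has covering numbers $N(s,\mathcal G,L_2(\Pi))\le e(d+1)(2e/s^2)^d$ for all $s\in(0,1]$ and all probability measures $\Pi$ on $\{1,\dots,n\}$ (Haussler (1995)).
* Fix $\zeta\in(\nu/2,1)$, and call $\mathcal G\subset[0,1]^n$ *regular* if $\log N(s,\mathcal G,L_2(\Pi))\le Cs^{-2\zeta}$ for all such $s$ and $\Pi$. For independent random signs $\xi_i$ and $c\in\mathbb R^n$, Dudley's entropy bound (van der Vaart and Wellner (1996), Corollary 2.2.8), applied to $\mathcal G\cup\{0\}$, gives

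$$\mathrm E\sup_{g\in\mathcal G}\Big|\sum_i\xi_ic_ig_i\Big|\le C\Big(\sum_ic_i^2\Big)^{\zeta/2}\Big(\sup_{g\in\mathcal G}\sum_ic_i^2g_i^2\Big)^{(1-\zeta)/2}. \tag{7.1}$$

We apply (7.1) conditionally on the errors after symmetrization (ibid., Lemma 2.3.6), which costs a factor 2. Regularity is preserved by subsets, by componentwise Lipschitz maps and by products of two classes.

The class $\{v\wedge1:v\in\mathcal V\}$ is regular. Indeed, $y\mapsto\min(e^y,1)$ is monotone and 1-Lipschitz. By (ii), the class therefore lies within uniform distance $\delta$ of a class of pseudo-dimension at most $A\delta^{-\nu}$. Its log covering number at radius $2\delta$ is thus at most $C\delta^{-\nu}\log(2e/\delta)$.

**Lemma 7.1** *Assume (i) and (ii), and let $\rho_n\to0$. Uniformly over $v\in\mathcal V$ with $\sum_ih_i(1-v_i)_+^2\le\rho_n$, we have $M(v\wedge1)\to I_p$ and $b(v\wedge1)-b(1)\xrightarrow{P}0$.*

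**Proof:** Put $g_i=(1-v_i)_+$. Then $\|I_p-M(v\wedge1)\|\le\sum_ih_ig_i\le\sqrt{p\rho_n}$. For every $K$,

$$\sum_ih_i\varepsilon_i^2g_i^2\le K^2\rho_n+\sum_ih_i\varepsilon_i^21\{|\varepsilon_i|>K\}.$$

Apply (7.1) to each coordinate, with $c_i=z_{ij}\varepsilon_i$, and then use Hölder's inequality. This gives

$$\mathrm E\sup_g\Big\|\sum_ig_iz_i\varepsilon_i\Big\|\le C\big(K^2\rho_n+p\tau(K)\big)^{(1-\zeta)/2},$$

which tends to zero for $K=\rho_n^{-1/4}$. It remains to note that $b(v\wedge1)=M(v\wedge1)^{-1}(b(1)-\sum_ig_iz_i\varepsilon_i)$ and $\mathrm E\|b(1)\|^2=p$. □

**Lemma 7.2** *Assume (i).*

*(1) For $K\ge3$ and all $y$ we have $\mathrm E\min\{(\varepsilon_i-y)^2,4K^2\}\ge1-3\tau(K)$. Moreover $Q(1/2)\le\theta$ for some $\theta\in(0,1)$.*

*(2) There is $\omega>0$ such that, for every index set $H$ with $|H|\ge4p$ and every $0<s\le s_0=1/(2p+2)$,*

$$P\big(\exists b:\ \#\{i\in H:|r_i(b)|>s\}\le\omega|H|\big)\le Q((p+1)s)^{|H|/4}.$$

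**Proof:** (1) For $|y|\le K$, restrict the expectation to $|\varepsilon_i|\le K$ and expand the square, using $|\mathrm E[\varepsilon_i1\{|\varepsilon_i|\le K\}]|\le\tau(K)/K$. For $|y|>K$, restriction to $|\varepsilon_i|\le K/2$ gives the lower bound $(K^2/4)(1-4/K^2)\ge1$. Now fix $K\ge3$ with $3\tau(K)\le1/2$. Then $1/2\le1/4+4K^2P(|\varepsilon_i-y|>1/2)$, so $\theta=1-1/(16K^2)$ will do.

(2) Choose $\omega\le1/4$ with $(e/\omega)^\omega\le\theta^{-1/4}$. Put $m=|H|$ and $Q_s=Q((p+1)s)\le\theta$. On the event in question, some $b$ satisfies $|r_i(b)|\le s$ on a subset $H'\subset H$ of size $m-\lfloor\omega m\rfloor$. There are at most $(e/\omega)^{\omega m}\le\theta^{-m/4}$ such subsets.

Fix $H'$. Among the $z_i$, $i\in H'$, choose a basis $(z_j)_{j\in H_0}$ of their span with maximal volume. By Cramer's rule $z_i=\sum_{j\in H_0}c_{ij}z_j$ with non-random $|c_{ij}|\le1$. If $|r_i(b)|\le s$ on $H'$, it follows that

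$$\Big|\varepsilon_i-\sum_{j\in H_0}c_{ij}\varepsilon_j\Big|=\Big|r_i(b)-\sum_{j\in H_0}c_{ij}r_j(b)\Big|\le(p+1)s,\qquad i\in H'\setminus H_0 .$$

Given $(\varepsilon_j)_{j\in H_0}$, these are at least $3m/4-p\ge m/2$ independent events, each of probability at most $Q_s$. The union bound gives $\theta^{-m/4}Q_s^{m/2}\le Q_s^{m/4}$. □

Call a pair $(v,b)\in\mathcal V\times\mathbb R^p$ *feasible* if

$$\max_iv_i\le\kappa_n,\quad\sum_ih_iv_i\le2p,\quad\max_ih_iv_i\le2p\bar h,\quad\sum_iv_i^2r_i(b)^2z_iz_i^T\preceq(1+\eta)M(v).$$

Taking traces shows that a feasible pair satisfies

$$\sum_ih_iv_i^2r_i(b)^2\le3p. \tag{7.2}$$

The next lemma is the central step, and the place where $\ell_n$ arises. It says that grossly overweighted observations carry little of the claimed information.

**Lemma 7.3** *Under the assumptions of Theorem 3.1, with probability tending to one all feasible pairs satisfy*

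$$\sum_ih_iv_i1\{v_i>R\}\le C(\bar h^{1/10}+\bar h\ell_n).$$

**Proof:** *Blocks.* Let $\delta_j=\bar h^{2^j}$, and let $J$ be the first $j\ge0$ with $\delta_j\le1/n$. Since $\bar h\ge1/n$, we have $\delta_J\ge n^{-2}$. Put

$$G_j=\{i:\delta_{j+1}<h_i\le\delta_j\}\quad(j<J),\qquad G_J=\{i:0<h_i\le\delta_J\}.$$

For all $j\le J$ we have $|G_j|\le p\delta_j^{-2}$, and hence $|G_j|+1\le\delta_j^{-3}$.

Let $\mathcal V'$ be the cone generated by the relative weights of $\mathcal W_{n,1/3}$, whose dimension is at most a constant $d$. For $v'\in\mathcal V'$ and $t>0$ define

$$H_j(v',t)=\{i\in G_j:h_iv_i'>t\}\cap\{i\in G_j:v_i'>R/2\}.$$

Each of the two sets on the right ranges over a system of VC dimension at most $d$. So for each $j$ there are at most $\delta_j^{-6d}$ different sets $H=H_j(v',t)$.

*Counting large residuals.* We claim that for a large constant $C_1$, with probability tending to one, the following holds for all $j$, all these sets $H$ and all $b$.

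(a) If $|H|\ge C_1\log(1/\delta_j)$, more than $\omega|H|$ indices in $H$ have $|r_i(b)|>s_0$.

(b) If (3.1) holds and $|H|\ge C_1$, more than $\omega|H|$ indices in $H$ have $|r_i(b)|>\delta_j^{1/8}$.

By Lemma 7.2, a fixed $H$ violates (a) with probability at most $\theta^{|H|/4}$. It violates (b) with probability at most $\delta_j^{\alpha|H|/64}$, because $Q((p+1)\delta_j^{1/8})\le\delta_j^{\alpha/16}$. Both bounds are at most $\delta_j^{6d+1}$ if $C_1$ is large. The total failure probability is therefore at most $2\sum_j\delta_j\le4\bar h$, which proves the claim.

*Integration over $t$.* Work on this event and let $(v,b)$ be feasible. Since $e^{2/3}<2$, there is $v'\in\mathcal V'$ with $v/2\le v'\le v$. Put $m_j(t)=C_1$ if (3.1) holds and $t\ge\delta_j^{1/2}$, and $m_j(t)=C_1\log(1/\delta_j)$ otherwise. Then

$$|H_j(v',t)|\le m_j(t)+\omega^{-1}\#\{i\in G_j:h_iv_i'>t,\ v_i'r_i(b)^2>s_0^2R/2\}. \tag{7.3}$$

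In the second case of the definition this is immediate from (a). In the first case every $i\in H_j(v',t)$ has $v_i'>t/h_i\ge\delta_j^{-1/2}$. The indices supplied by (b) then satisfy $v_i'r_i(b)^2>\delta_j^{-1/4}\ge R$.

On $G_j$ we have $h_iv_i'\le T_j=\min(2p\bar h,\kappa_n\delta_j)$. Integrate (7.3) over $0<t<T_j$, sum over $j$ and apply (7.2). The result is

$$\frac12\sum_ih_iv_i1\{v_i>R\}\le\sum_ih_iv_i'1\{v_i'>R/2\}\le\sum_{j\le J}\int_0^{T_j}m_j(t)\,dt+\frac{6p}{\omega s_0^2R}.$$

The ranges $t<\delta_j^{1/2}$ contribute at most $C_1\sum_j\delta_j^{1/2}\log(1/\delta_j)\le C\bar h^{1/4}$.

The range $\delta_j^{1/2}\le t<T_j$ is empty unless $\delta_j>\kappa_n^{-2}$. As also $\delta_j\ge n^{-2}$, the remaining blocks satisfy $2^j\le\log(1/\delta_j)\le2\log N_n$. There are at most $C\log\log N_n$ of them, and their values $\log(1/\delta_j)$ sum to at most $4\log N_n$. With or without (3.1), they contribute at most $C\bar h\ell_n$. □

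**Lemma 7.4** *Under the assumptions of Theorem 3.1, with probability tending to one all feasible pairs and all unit vectors $u$ satisfy*

$$\sum_i(z_i^Tu)^2(1-v_i)_+^2\le1+\eta/2-(1-\eta)\,u^TM(v)u. \tag{7.4}$$

**Proof:** Put $\bar v_i=\min(v_i,R)$, $\psi(t)=\min(t^2,4R^2)$ and

$$Z_n=\sup_{v\in\mathcal V,\,b}\Big\|\sum_i\bar v_i^2\{\psi(r_i(b))-\mathrm E\psi(r_i(b))\}z_iz_i^T\Big\| .$$

The vectors $\bar v/R$ form a regular class because $\mathcal V$ is a cone. Given the errors, the vectors $r(b)$ form an affine space of dimension $p$. They have pseudo-dimension at most $p$, and this remains true after clipping to $[-2R,2R]$. Hence the vectors $(\bar v_i^2\psi(r_i(b))/(4R^4))_i$ form a regular class. Applying (7.1) to each matrix entry gives

$$\mathrm EZ_n\le CR^4\Big(\sum_ih_i^2\Big)^{1/2}\le C\bar h^{1/10}=o(\eta).$$

Write $\pi_i=(z_i^Tu)^2$, so that $\sum_i\pi_i=1$ and $\pi_i\le h_i$. For a feasible pair put $x=u^TM(v)u\le2p$. Lemma 7.2(1) and feasibility yield

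$$(1-3\tau(R))\sum_i\pi_i\bar v_i^2\le(1+\eta)x+Z_n .$$

By (3.2) and Lemma 7.3 we therefore have, uniformly,

$$\sum_i\pi_i\bar v_i^2\le(1+\eta)x+o_p(\eta),\qquad\sum_i\pi_i\bar v_i\ge x-o_p(\eta).$$

Thus $\sum_i\pi_i(1-\bar v_i)^2\le1-(1-\eta)x+o_p(\eta)$, which implies (7.4). □

**Proof of Theorem 3.1:** We first show that $w^0$ is admissible with probability tending to one. Split $\sum_i\varepsilon_i^2z_iz_i^T$ according to whether $|\varepsilon_i|>R$. The terms with $|\varepsilon_i|>R$ have expected trace at most $p\tau(R)$. The sum of the others has mean $\preceq I_p$, and its expected squared Frobenius distance from this mean is at most $p\bar hR^2$. So the largest eigenvalue of the whole sum is at most $1+o_p(\eta)$. Since $|r_i(b(1))-\varepsilon_i|\le\bar h^{1/2}\|b(1)\|$, Minkowski's inequality gives the same bound for

$$\sum_ir_i(b(1))^2z_iz_i^T=D_n^{-1/2}B(w^0)D_n^{-1/2}.$$

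Now work on the event where $w^0$ is admissible and (7.4) holds. Let $w$ be admissible with relative weights $v$. Put $T=\operatorname{tr}M(v)$ and $s=\min(1,2p/T)$. We have $v_i\le\kappa_n$ and

$$h_iv_i\le T\,v_iz_i^TM(v)^{-1}z_i\le T\bar h .$$

As $s^2\le s$, the pair $(sv,b(v))$ is feasible. The left side of (7.4) is non-negative, so for $\eta\le1/4$

$$M(sv)\preceq\frac{1+\eta/2}{1-\eta}I_p\preceq(1+2\eta)I_p .$$

In particular $sT<2p$, which forces $s=1$.

Thus $D(w)\preceq(1+2\eta)D_n$ for every admissible $w$, and so $w^0\in\mathcal F$. Every $w\in\mathcal F$ also satisfies $D_n\preceq(1+2\eta)D(w)$. This proves the first part of (3.3).

For $w\in\mathcal F$ the right side of (7.4) is now at most $4\eta$. Summing over an orthonormal basis gives $\sum_ih_i(1-v_i)_+^2\le4p\eta$. Lemma 7.1 then shows that $\Delta(w^0)\xrightarrow{P}0$. Finally, with $\widehat v$ the relative weights of $\widehat w$,

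$$\|b(\widehat v)-b(1)\|\le\|b(\widehat v)-b(\widehat v\wedge1)\|+\|b(\widehat v\wedge1)-b(1)\|\le\sqrt{1+2\eta}\,\Delta(\widehat w)+\Delta(w^0).$$

This tends to zero in probability because $\Delta(\widehat w)\le\Delta(w^0)+\eta$. □

**Proof of Lemma 3.3:** The first part of (3.3) is immediate. The vector $v=\widehat v/\max_i\widehat v_i$ lies in $\mathcal V$ with probability tending to one. It satisfies $v\le1$, $b(v)=b(\widehat v)$ and $\sum_ih_i(1-v_i)^2\xrightarrow{P}0$. Apply Lemma 7.1 with $\rho_n$ decreasing slowly enough. □

**Proof of Theorem 4.1:** Write $\widehat D=D(\widehat w)$, $\beta^*=\widehat\beta(\widehat w)$ and $\|u\|_*^2=u^T\widehat Du$. Up to a constant,

$$L(\beta)=\|\beta-\beta^*\|_*^2+\lambda_nP(\beta).$$

By (3.3), $Z=\|\beta^*-\beta_0\|_*=O_p(1)$, and we may assume that the eigenvalues of $\widehat D$ lie in $[\mu_n/2,2\Lambda_n]$.

In part (1), the convex functions $u\mapsto\mu_n\lambda_n^{-2}\{L(\beta_0+\lambda_nu/\mu_n)-L(\beta_0)\}$ converge pointwise in probability to $V$, since the cross term is $O_p(\sqrt{\mu_n}/\lambda_n)$. For convex functions such convergence is uniform on compact sets (Pollard (1991)). As $V$ has a unique minimizer, the minimizers converge.

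For parts (2) and (3), let $\check\beta$ be the $\|\cdot\|_*$-orthogonal projection of $\beta^*$ onto $\{\beta:\beta(2)=0\}$. Its distances from $\beta^*$ and from $\beta_0$ are at most $Z$, so it is consistent. The matrix $U=D_n^{1/2}(I_k,0)^TD_{n,11}^{-1/2}$ has orthonormal columns, and (3.3) gives

$$D_{n,11}^{1/2}(\check\beta(1)-\beta_0(1))=(U^TM(\widehat v)U)^{-1}U^TM(\widehat v)b(\widehat v)=\sum_iU^Tz_i\varepsilon_i+o_p(1).$$

The last sum equals $D_{n,11}^{1/2}(\widehat\beta_{gls}-\beta_0(1))$ and has covariance $I_k$. Its Lindeberg sum at level $\delta$ is at most $k\tau(\delta\,h(w^0)^{-1/2})\to0$. So $\check\beta$ satisfies (2.2).

It remains to compare $\widehat\beta=\widehat\beta_{wlse}$ with $\check\beta$. Put

$$u=\widehat\beta-\check\beta,\qquad x=\|u\|_*,\qquad y=\sqrt{2\Lambda_n}\,\|u(2)\| ,$$

and set $q=1$ in part (3). We use $|a+t|^q-|a|^q\ge-|a|^{q-1}|t|$ for $a\ne0$ and $0\le q\le1$. It shows that passing from $\check\beta$ to $\widehat\beta$ lowers the first $k$ terms of $\lambda_nP$ by at most $O_p(\lambda_n)\|u\|=o_p(1)x$.

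The other terms of $\lambda_nP(\widehat\beta)$ sum to at least $\Gamma_ny^q$. Here $\Gamma_n=\lambda_n(2\Lambda_n)^{-q/2}$ in part (2), and $\Gamma_n=\lambda_n(2\Lambda_n)^{-1/2}\min_{j>k}|\tilde\beta_j|^{-\gamma}$ in part (3). In both cases $\Gamma_n\xrightarrow{P}\infty$.

The first $k$ entries of $\widehat D(\check\beta-\beta^*)$ vanish, so $|u^T\widehat D(\check\beta-\beta^*)|\le Z\min(x,y)$. Hence $L(\widehat\beta)\le L(\check\beta)$ implies

$$x^2+\Gamma_ny^q\le2Z\min(x,y)+o_p(1)x .$$

This gives in turn $x=O_p(1)$, $y=o_p(1)$ and $x=o_p(1)$.

Next compare $\widehat\beta$ with $(\widehat\beta(1)^T,0)^T$, whose $\|\cdot\|_*$-distance from $\widehat\beta$ is at most $y$. We obtain $\Gamma_ny^q\le y(2x+2Z+y)$. If $0<y\le1$, this implies $\Gamma_n\le2x+2Z+1$, an event of vanishing probability. Therefore $P(\widehat\beta(2)=0)\to1$. Together with $x=o_p(1)$ this transfers (2.2) to $\widehat\beta$. By consistency its first $k$ components are non-zero with probability tending to one. □

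**Proof of Theorem 4.3:** Let $\ell_n=\log\log N_n$ in case (1) and $\ell_n=\log N_n$ in case (2). Choose $c>0$ and a subsequence along which $\bar h_n\ell_n\ge c$. Along it $N=N_n\to\infty$, so $N=\min(n,\kappa_n)$ eventually. For all other $n$, and for small $n$, use $x_i=1$ and the single weight vector $1$.

Put $r=\lceil4/c\rceil$. We form $r$ groups of observations with $x_i=1$. All further observations have $x_i=0$, $\sigma_i=1$ and a fixed error distribution. In each group we plant a set of $m\ge\ell_n/4$ observations of variance 1, and the others have larger variance. Thus $D(w)\ge rm\to\infty$ and $h(w)\le1/(rm)\le\bar h_n$.

Let $\bar P_\beta$ be the law of the data when the planted sets are drawn independently and uniformly. Let $P^*_\beta$ be the law when nothing is planted. We shall arrange that, uniformly in $|\beta|\le1$,

$$\int\Big(\frac{d\bar P_\beta}{dP_\beta^*}\Big)^2dP_\beta^*\to1,\qquad\int\Big(\frac{dP^*_\beta}{dP_0^*}\Big)^2dP_0^*\le C. \tag{7.5}$$

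*Case (1).* Let $m=\lfloor\log\log N\rfloor$. A group consists of the non-root nodes of a tree of depth $m$, and a planted set is a path from the root to a leaf. Let $n_j$ be the number of nodes at level $j$, with $n_0=1$. Unplanted nodes at level $j$ have standard deviation $s_j=m^2n_{j-1}$, and each node at level $j-1$ has $ms_j$ children. Then

$$n_j=m^3n_{j-1}^2=m^{3(2^j-1)},\qquad n_j/s_j^2=1/m .$$

The number of observations used and all weight ratios are at most $rmn_m$. This is $o(N)$, because $\log n_m\le3(\log N)^{\log2}\log m$. So the construction fits into the sample and (2.3) holds.

The Fisher information under $P_\beta^*$ is $r\sum_jn_j/s_j^2=r$. The second integral in (7.5) is therefore $e^{r\beta^2}$.

Planting a node at level $j$ has likelihood ratio at most $s_j$, so the second moment of this ratio is at most $s_j$. Two independent paths share their first $l$ nodes with probability $1/n_l$, and $s_1\cdots s_l=n_l/m^l$. Hence the first integral in (7.5) is at most $(1+\sum_{l\ge1}m^{-l})^r\to1$.

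*Case (2).* Let $m=\lfloor\frac13\log N\rfloor$. A group consists of $8^m$ disjoint sets of size $m$, one of which is planted. We use $T=rm8^m=o(N)$ observations.

A planted observation is uniform on $[\beta-\sqrt3,\beta+\sqrt3]$. An unplanted one is uniform on $[-3,3]$ with probability $1/2$, and equals $\pm\sqrt T$ with probabilities $(1\pm2\beta/\sqrt T)/4$. Its mean is $\beta$ and its variance is $(T+3)/2-\beta^2\in[T/2,T]$. All standardized errors lie in $[-2,2]$. The model $\mathcal W_n$ gives the unplanted observations a common weight in $[1/T,2/T]$, so (2.3) holds.

The second integral in (7.5) equals $(1+2\beta^2/T)^T\le e^2$. Planting one observation has likelihood ratio at most $2\sqrt3<4$. The first integral is therefore at most $(1+4^m/8^m)^r\to1$.

*Dimension.* Fix $g$ indices. The intersection of a path with them is determined by its deepest element, and the sets in case (2) are disjoint. So the union of the planted sets meets them in at most $(g+1)^r$ ways. Given this intersection, $\{i:sw_i>c_i\}$ is determined by two scalar thresholds. Shattering thus requires $2^g\le(g+1)^{r+2}$, and the dimension is bounded.

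*Inconsistency.* Let $\widehat\beta$ be any estimator and $\delta>0$. By Fubini's theorem $\int P_0^*(|\widehat\beta-\beta|\le\delta)\,d\beta\le2\delta$. The first part of (7.5) shows that $\bar P_\beta-P^*_\beta$ tends to zero in total variation. The second part and the Cauchy–Schwarz inequality then give, along the subsequence,

$$\limsup_n\int_{-1}^1\bar P_\beta(|\widehat\beta-\beta|\le\delta)\,d\beta\le C\limsup_n\int_{-1}^1P_0^*(|\widehat\beta-\beta|\le\delta)^{1/2}d\beta\le C\sqrt\delta .$$

By Fatou's lemma, the set of $\beta\in[-1,1]$ at which $\widehat\beta$ is consistent under $\bar P_\beta$ has measure at most $C\sqrt\delta$ for every $\delta$. It is therefore a null set.

For any other $\beta$ there is $\delta>0$ such that $\bar P_\beta(|\widehat\beta-\beta|>\delta)$ does not tend to zero. For each $n$, choose planted sets under which the probability of this event is at least its average. This defines the required $w^0$ and error distributions. □
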